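# The Price of a System Split and a Line Pool in Line Planning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Line-planning models are often simplified by a *system split*, which fixes the passenger routes, and by a *line pool*, which fixes the candidate lines. We ask how much the best split and the best pool lose if they are chosen for the network and must then serve every travel demand. We study the linear program of Borndörfer, Grötschel, and Pfetsch without frequency bounds. For symmetric traveling times, every network with $n$ nodes and $m$ edges has a split and a pool of at most $m$ lines that together lose a factor of $O(\sqrt n\log n)$. Each restriction alone can cost almost as much: there are planar networks in which every split loses $\Omega(\sqrt n)$, and others in which every pool of polynomial size loses $\Omega(\sqrt{n/\log n})$. For symmetric times and $r\ge 2$ independent cycles, some split loses only $O(\sqrt r\log r)$, whatever the size of the network. For asymmetric times and arbitrarily many modes, the worst-case loss of the best split is $\Theta(n)$.

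## 1 Introduction

A line plan specifies the routes and frequencies of a public transport system. Passenger routes and lines depend on each other, and the number of conceivable lines is huge. Classical models deal with this by making two decisions in advance. A *system split* distributes the passengers of each origin-destination pair (OD-pair) over paths by a rule derived from the network. A *line pool* limits the choice of lines to a short list.

Borndörfer, Grötschel, and Pfetsch [4] proposed a model that needs neither device. They argued that both suit railways better than urban systems. This raises a quantitative question. A poor split or pool can of course be very expensive, but *how much is lost by the best split and the best pool that a network admits?* We require one choice to work for all OD-matrices, and we compare with the unrestricted optimum for each matrix separately.

This article answers the question up to logarithmic factors for the linear program of [4] without frequency bounds. Let the network be connected, with $n$ nodes, $m$ edges, and cyclomatic number $r=m-n+1$.

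- For symmetric traveling times, a split and a pool of at most $m$ lines can be chosen that together lose $O(\sqrt n\log n)$. The bound does not depend on costs, capacities, terminals, or the number of modes (Theorem 4.1).
- In the worst case, giving up only one of the two restrictions gains little. Every split can lose $\Omega(\sqrt n)$ although all lines are available. Every pool of polynomial size can lose $\Omega(\sqrt{n/\log n})$ although passengers are routed freely. Both happen in planar networks (Propositions 5.1 and 5.3).
- For symmetric times and $r\ge1$, some split loses only $O(\sqrt r\log(r+1))$ if all lines are available (Theorem 4.2). This is also tight up to the logarithm, and it gives a precise sense in which a split is justified in tree-like networks.
- With asymmetric times and arbitrarily many modes, the worst-case loss of the best split is $\Theta(n)$ (Propositions 4.1 and 5.4).

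The two theorems are existence results, and we do not claim efficient algorithms for them.

Section 2 reviews earlier work, and Section 3 defines the loss. The upper bounds are proved in Section 4 and the lower bounds in Section 5. Section 6 states what remains open.

## 2 Related Work

Schmidt and Schöbel [23] survey line-planning models. The system split was put into practice by Bouma and Oltrogge [5]. Closest to our question are Pfetsch and Borndörfer [20], who compare free, unsplittable, and shortest-path routing in line planning. They consider given routing rules, whereas we optimize the rule. Gattermann, Harbering, and Schöbel [11] study the construction of pools. Heinrich, Schiewe, and Seebach [14] analyze the complexity of planning without a pool. Masing, Lindner, and Borndörfer [19] study the price of another restriction, the symmetry of line plans. We know of no earlier bounds on the loss of the best demand-independent split or pool.

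In the language of network algorithms, a split is an *oblivious routing*. In undirected graphs, a loss of $O(\log n)$ is possible for congestion, by Räcke [21], and for $\ell_p$-norms of the loads, by Englert and Räcke [8]. Polynomial lower bounds for directed graphs and node capacities are due to Azar et al. [2], Hajiaghayi et al. [12], and Ene et al. [7]. Our lower bounds for splits adapt the averaging argument of [2]. Al-Najjar, Ben-Ameur, and Leguay [1] show that, in directed graphs, static routing loses at most the order of the square root of the number of commodities. This is $O(n)$ for all pairs. Bertsimas and Goyal [3] prove a related bound for affine policies.

The cost of covering a load by lines is a monotone norm, but usually not an $\ell_p$-norm. Approximating it by John's ellipsoid [15] and applying [8] yields a split with loss $O(\sqrt m\log n)$. Theorem 4.1 replaces $m$ by $n$ and provides a small pool at the same time. Theorem 4.2 replaces both $m$ and $n$ by $r$. The first improvement matters for dense or multimodal networks, the second for very sparse ones.

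Our proofs borrow several ideas. The duality between routings and edge lengths is Räcke's [21]. The reduction of linear routings to demands on edges appears in [16]. Weighting edges by second moments comes from optimal design [17]. The random balls in Lemma 4.3 follow [6, 9] and Lee and Naor [18]. We need a pointwise form of their estimates, which resembles the gradients of Hajłasz [13].

## 3 Splits, Pools, and Their Loss

For a vector $v$ and an index set $S$, let $v(S)=\sum_{i\in S}v_i$, and let $\chi^S$ be the incidence vector of $S$. Absolute values and inequalities of vectors are taken componentwise. For a random variable $X$, put $\|X\|=(\mathbb E X^2)^{1/2}$. Finally, $H_n=1+\frac12+\dots+\frac1n$.

The network is a connected undirected multigraph $G=(V,E)$ without loops, with $n\ge2$. In [4], the edges are partitioned into *modes*, and a *line* is a simple path in one mode between two terminals of that mode. Let $\mathcal L$ be the set of lines. Line $\ell$ has a capacity $\kappa_\ell>0$ and a cost $\gamma_\ell>0$ per unit of frequency. We assume that every edge lies on a line. Our upper bounds hold for any such family of simple paths, so they cover length restrictions. Our lower bounds use exactly the line sets of [4].

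Each edge gives two opposite arcs. Arc $a$ belongs to the edge $e(a)$ and has a traveling time $\tau_a\ge0$. Times are *symmetric* if both arcs of each edge $e$ have the same time $\tau_e$. Let $\mathcal P_{st}$ be the set of simple directed $(s,t)$-paths, $\mathcal P_a$ the set of paths using $a$, and $\tau_p$ the time of path $p$. For an OD-matrix $d\ge 0$, let $\operatorname{opt}(d)$ be the value of

$$
\begin{aligned}
\text{(LP)}\qquad \min\ & \sum_p\tau_py_p+\sum_\ell\gamma_\ell f_\ell\\
& y(\mathcal P_{st})=d_{st} &&\text{for all } s\ne t,\\
& y(\mathcal P_a)\le\sum_{\ell\ni e(a)}\kappa_\ell f_\ell &&\text{for all arcs } a,\\
& y,f\ge0 .
\end{aligned}
$$

A *split* $\sigma$ consists of a probability distribution $\sigma_{st}$ on $\mathcal P_{st}$ for each pair $s\neq t$. Imposing it means setting $y_p=d_{st}\sigma_{st}(p)$. A *pool* is a set $\mathcal Q\subseteq\mathcal L$. Imposing it means setting $f_\ell=0$ outside $\mathcal Q$. The *loss* of a split, a pool, or both is

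$$
\sup_{d\ne0}\ \frac{\text{value of (LP) with the restriction imposed}}{\operatorname{opt}(d)},
$$

where an infeasible program has value $\infty$. Three aspects of this definition deserve comment.

**Information:** The split and the pool may depend on all data except $d$. The frequencies are optimized after $d$ is known. If the split and the pool could depend on the whole matrix $d$, they could be read off an optimal solution, and nothing would be lost.

**Fixed costs:** (LP) is the relaxation solved in [4], where $\gamma_\ell$ includes a share of the fixed cost. For zero fixed costs, it is equivalent to their integer model. All examples in Section 5 have zero fixed costs.

**Frequency bounds:** We omit the upper bounds on edge frequencies, because they rule out any guarantee. Consider two parallel lines, a cheap one with bounded frequency and an expensive one without a bound. A split that uses the cheap line is infeasible for large demands. A split that avoids it loses the ratio of the two costs for small demands.

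## 4 Upper Bounds

### 4.1 Short Lines

We begin with a simple bound that needs no symmetry.

**Proposition 4.1.** *If all lines have at most $k$ edges, there are a split and a pool of at most $m$ lines with joint loss at most $2k$. In particular, a loss below $2n$ is always possible.*

*Proof.* Let $h_e=\min_{\ell\ni e}\gamma_\ell/\kappa_\ell$, and put one minimizing line for each edge into the pool. Route every pair on a shortest path for the arc lengths $\tau_a+h_{e(a)}$. If we buy the capacity of each arc separately, the cost is the total length of this routing. It is at most the total length of the flow $y$ in an optimal solution $(y,f)$, which is at most

$$
\sum_p\tau_py_p+2\sum_e h_e\sum_{\ell\ni e}\kappa_\ell f_\ell\ \le\ \sum_p\tau_py_p+2k\sum_\ell\gamma_\ell f_\ell .\qquad\square
$$

### 4.2 Load Patterns

For the rest of Section 4, times are symmetric. The *load* of a path flow $y$ is $z(y)=\sum_p y_p\chi^p\in\mathbb R_+^E$, where paths are viewed as edge sets. For $z\in\mathbb R_+^E$, put

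$$
\operatorname{cost}_{\mathcal Q}(z)=\sum_e\tau_ez_e+\min\Big\{\sum_{\ell\in\mathcal Q}\gamma_\ell f_\ell:\ \sum_{\ell\in\mathcal Q}\kappa_\ell f_\ell\chi^\ell\ge z,\ f\ge0\Big\}.
$$

This function is monotone, subadditive, and positively homogeneous. A passenger flow with load $z$ can be served from $\mathcal Q$ with objective value at most $\operatorname{cost}_{\mathcal Q}(z)$. Conversely, doubling the frequencies of an optimal solution $(y,f)$ shows that

$$
\operatorname{cost}_{\mathcal L}(z(y))\le2\operatorname{opt}(d). \tag{1}
$$

A line $\ell$ and a nonempty edge set $S\subseteq\ell$ define the *pattern*

$$
x=\frac{\chi^S}{\tau(S)+\gamma_\ell/\kappa_\ell}.
$$

Let $\mathcal X$ be the finite family of patterns, indexed by the pairs $(\ell,S)$. If $\ell\in\mathcal Q$, then $\operatorname{cost}_{\mathcal Q}(x)\le1$. Because lines are simple paths, *a pattern has at most two nonzero entries at each node*.

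**Lemma 4.1.** *If $(y,f)$ is optimal for $d$, then $z(y)$ is a nonnegative combination of patterns whose coefficients sum to at most $2\operatorname{opt}(d)$.*

*Proof.* By the capacity constraints, we can write $z(y)=\sum_\ell z^\ell$ with $0\le z^\ell\le2\kappa_\ell f_\ell\chi^\ell$. Decomposing $z^\ell$ into its level sets gives $z^\ell=\sum_S\beta_S\chi^S$ with $\beta\ge0$ and $\sum_S\beta_S\le2\kappa_\ell f_\ell$. In terms of patterns, the coefficients for $\ell$ sum to

$$
\sum_S\beta_S\big(\tau(S)+\gamma_\ell/\kappa_\ell\big)\le\sum_e\tau_ez^\ell_e+2\gamma_\ell f_\ell .
$$

Summing over $\ell$ proves the claim. □

For weights $\theta\in\mathbb R_+^{\mathcal X}$, define $w_e(\theta)=\sum_x\theta_xx_e^2$. These numbers give a Euclidean upper bound on the cost.

**Lemma 4.2.** *Let $\theta$ be a probability distribution on $\mathcal X$ with $w_e=w_e(\theta)>0$ for all $e$. There is a pool $\mathcal Q$ of at most $m$ lines such that*

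$$
\operatorname{cost}_{\mathcal Q}(z)\le\Big(\sum_e z_e^2/w_e\Big)^{1/2}\qquad\text{for all }z\ge0 .
$$

*Proof.* Take a basic optimal solution $\theta'$ of $\min\{\theta'(\mathcal X): w(\theta')=w,\ \theta'\ge0\}$. It has at most $m$ nonzero entries, and their sum is at most $1$. Let $\mathcal Q$ consist of the corresponding lines.

Put $t_x=\max_e z_ex_e/w_e$. Then $z_e=\sum_x\theta'_x(z_ex_e/w_e)x_e$, so $z\le\sum_x\theta'_xt_x\,x$. By the Cauchy–Schwarz inequality,

$$
\operatorname{cost}_{\mathcal Q}(z)^2\le\Big(\sum_x\theta'_xt_x\Big)^2\le\sum_x\theta'_xt_x^2\le\sum_x\theta'_x\sum_e\frac{z_e^2x_e^2}{w_e^2}=\sum_e\frac{z_e^2}{w_e}.\qquad\square
$$

### 4.3 Linear Routings

Fix an orientation of the edges, so that flows are signed vectors in $\mathbb R^E$. A unit $(s,t)$-flow $\psi$ decomposes into paths and cycles. Discarding the cycles leaves a distribution on $\mathcal P_{st}$ with load at most $|\psi|$. We may therefore describe splits by unit flows.

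A *linear routing* is a family of flows $(\varphi_v)_{v\in V}$ such that $\varphi_s-\varphi_t$ is a unit $(s,t)$-flow for all $s\ne t$. The next lemma bounds the rerouting of all $m$ edges by only $n$ vectors.

**Lemma 4.3.** *Let $G$ be a connected multigraph with $n$ nodes and edge lengths $\nu_e>0$, and put $\Gamma_n=46H_n$. There are a linear routing $\varphi$ and vectors $g_v\in\mathbb R_+^E$ such that*

$$
\nu^{\mathrm T}g_v\le\Gamma_n\ \text{ for each node }v,\qquad |\varphi_u-\varphi_v|\le\nu_e\,(g_u+g_v)\ \text{ for each edge }e=\{u,v\}.
$$

*Proof.* Both assertions are unchanged if $\nu$ is multiplied by a constant and the $g_v$ are divided by it. So assume $\nu_e>2$ for all $e$. Let $\operatorname{dist}$ be the distance with respect to $\nu$, and let $N_v(t)$ be the number of nodes at distance at most $t$ from $v$. Put $\rho_i=2^i$ for $i=0,\dots,I$, where $\rho_I$ is at least the diameter.

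*The routing.* For nodes $v,c$ and a level $i$, let $a=\max\{\rho_i,\operatorname{dist}(v,c)\}$. If $a\le2\rho_i$, define

$$
p_v^i(c)=\frac1{\rho_i}\int_a^{2\rho_i}\frac{dt}{N_v(t)},\qquad q_v^i(c)=\frac2{\rho_iN_v(a)} .
$$

Otherwise, set both to zero. The vector $p_v^i$ is a probability distribution: choose $t$ uniformly in $[\rho_i,2\rho_i]$, and then choose a node uniformly within distance $t$ of $v$. In particular, $p_v^0$ is concentrated at $v$, and $p_v^I$ is uniform on $V$.

Let $\psi_{cc'}$ be the unit flow along a fixed shortest path from $c$ to $c'$, with $\psi_{cc}=0$. Set

$$
\varphi_v=\sum_{i<I}\sum_{c,c'}p_v^i(c)\,p_v^{i+1}(c')\,\psi_{cc'},\qquad
g_v=\sum_{i<I}\sum_{c,c'}h_v^i(c,c')\,|\psi_{cc'}|,
$$

where $h_v^i(c,c')=q_v^i(c)p_v^{i+1}(c')+p_v^i(c)q_v^{i+1}(c')$. The flow $\varphi_v$ moves one unit from $v$ to the uniform distribution. Hence $\varphi$ is a linear routing.

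*The differences.* Let $\delta=\operatorname{dist}(u,v)$. We claim that

$$
p_v^i(c)-p_u^i(c)\le\delta\,q_v^i(c). \tag{2}
$$

This is clear if $a>2\rho_i$. Otherwise, we use $\operatorname{dist}(u,c)\le a+\delta$ and $N_u(t)\le N_v(t+\delta)$. Reading integrals over empty ranges as zero, we get

$$
\rho_i\,p_u^i(c)\ge\int_{a+\delta}^{2\rho_i}\frac{dt}{N_v(t+\delta)}\ge\int_{a+2\delta}^{2\rho_i}\frac{dt}{N_v(t)}\ge\rho_i\,p_v^i(c)-\frac{2\delta}{N_v(a)},
$$

which is (2). Nonnegative numbers satisfy $\xi\xi'-\eta\eta'\le(\xi-\eta)^+\xi'+\xi(\xi'-\eta')^+$. Combining this with (2), and then exchanging $u$ and $v$, gives

$$
\big|p_v^i(c)p_v^{i+1}(c')-p_u^i(c)p_u^{i+1}(c')\big|\le\delta\,\big(h_u^i(c,c')+h_v^i(c,c')\big).
$$

Thus $|\varphi_u-\varphi_v|\le\delta(g_u+g_v)$. For an edge $e=\{u,v\}$ we have $\delta\le\nu_e$, so the second assertion holds.

*The length of $g_v$.* Fix $v$, and for $0\le i\le I$ define

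$$
\alpha_i=\sum_cp_v^i(c)\operatorname{dist}(v,c),\quad
\beta_i=\sum_cq_v^i(c)\operatorname{dist}(v,c),\quad
\zeta_i=\sum_cq_v^i(c),\quad
\lambda_i=\ln\frac{N_v(2\rho_i)}{N_v(\rho_i)} .
$$

Since $\nu^{\mathrm T}|\psi_{cc'}|\le\operatorname{dist}(v,c)+\operatorname{dist}(v,c')$, we have

$$
\nu^{\mathrm T}g_v\le\sum_{i<I}\big(\beta_i+\zeta_i\alpha_{i+1}+\alpha_i\zeta_{i+1}+\beta_{i+1}\big). \tag{3}
$$

Order the nodes by their distance from $v$. The $j$th node $c$ satisfies $q_v^i(c)\le2/(j\rho_i)$, and $q_v^i(c)=0$ unless $\rho_i\ge\operatorname{dist}(v,c)/2$. Summing a geometric series for each $c$ gives $\sum_i\beta_i\le8H_n$.

The nodes within distance $\rho_i$ contribute $2/\rho_i$ to $\zeta_i$, and the others contribute at most $2\lambda_i/\rho_i$. So $\zeta_i\le2(1+\lambda_i)/\rho_i$. Moreover, $\alpha_i\le2\rho_i$, and $\alpha_i\le\rho_i\beta_i/2$ because $p_v^i\le\rho_iq_v^i/2$. It follows that

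$$
\zeta_i\alpha_{i+1}\le2\beta_{i+1}+8\lambda_i,\qquad\alpha_i\zeta_{i+1}\le\tfrac12\beta_i+2\lambda_{i+1}.
$$

The sum of the $\lambda_i$ telescopes to at most $\ln n$. Hence (3) is at most $36H_n+10\ln n\le46H_n$. □

### 4.4 General Networks

Let $\mathcal M$ be the set of matrices $M\in\mathbb R^{E\times E}$ whose columns satisfy $M_e\ge|\varphi_u-\varphi_v|$ for all edges $e=\{u,v\}$, for some linear routing $\varphi$. As a projection of a polyhedron, $\mathcal M$ is closed and convex. It is nonempty by Lemma 4.3.

Every $(s,t)$-path $p$ satisfies $|\varphi_s-\varphi_t|\le M\chi^p$, by telescoping along $p$. Thus, for every flow $y$ that routes $d$,

$$
\sum_{s\ne t}d_{st}\,|\varphi_s-\varphi_t|\le M\,z(y). \tag{4}
$$

In view of Lemmas 4.1 and 4.2, we want to make the quantities

$$
\Phi_x(\theta,M)=\sum_e\frac{(Mx)_e^2}{w_e(\theta)}
$$

small for all patterns $x$. We first achieve this on average.

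**Lemma 4.4.** *For every strictly positive probability distribution $\theta$ on $\mathcal X$, there is $M\in\mathcal M$ with $\sum_x\theta_x\Phi_x(\theta,M)\le4\Gamma_n^2\,n$.*

*Proof.* Let $x$ be a random pattern with distribution $\theta$, so that $w_e=\mathbb Ex_e^2$. Every single edge supports a pattern. Hence $w_e>0$ for all $e$, and $\mathbb E\,\Phi_x(\theta,M)$ is a positive definite quadratic form in $M$. Let $M$ minimize it over $\mathcal M$, and let $\Phi^*$ be the minimum.

Define random prices $\mu_e=(Mx)_e/w_e$. Then

$$
\Phi^*=\mathbb E\big[\mu^{\mathrm T}Mx\big]=\sum_ew_e\|\mu_e\|^2,
$$

and the first-order optimality condition reads

$$
\Phi^*\le\mathbb E\big[\mu^{\mathrm T}M'x\big]\qquad\text{for all }M'\in\mathcal M. \tag{5}
$$

Apply Lemma 4.3 to the lengths $\nu_e=\|\mu_e\|+\varepsilon$, where $\varepsilon>0$. The matrix $M'$ with columns $\nu_e(g_u+g_v)$ for $e=\{u,v\}$ lies in $\mathcal M$, and

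$$
M'x=\sum_vX_v\,g_v,\qquad\text{where }X_v=\sum_{e\ni v}\nu_ex_e .
$$

At most two terms of $X_v$ are nonzero, so $X_v^2\le2\sum_{e\ni v}\nu_e^2x_e^2$. Therefore $\sum_v\|X_v\|^2\le4\sum_ew_e\nu_e^2$. The triangle inequality for $\|\cdot\|$ gives $\|\mu^{\mathrm T}g_v\|\le\nu^{\mathrm T}g_v\le\Gamma_n$. From (5) and two applications of the Cauchy–Schwarz inequality, we obtain

$$
\Phi^*\le\sum_v\|X_v\|\,\|\mu^{\mathrm T}g_v\|\le2\Gamma_n\sqrt n\,\Big(\sum_ew_e\nu_e^2\Big)^{1/2}.
$$

As $\varepsilon\to0$, this becomes $\Phi^*\le2\Gamma_n\sqrt{n\,\Phi^*}$. □

To pass from averages to all patterns, we use the theorem of Fan, Glicksberg, and Hoffman [10]. For finitely many convex functions on a convex set, either some point makes all of them negative, or some convex combination of them is nonnegative everywhere.

**Theorem 4.1.** *For symmetric traveling times, there are a split and a pool of at most $m$ lines whose joint loss in (LP) is at most $276\,H_n\sqrt n$.*

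*Proof.* The function $(a,b)\mapsto a^2/b$ is convex for $b>0$. Hence the functions $\Phi_x-9\Gamma_n^2n$ are convex on the set of pairs $(\theta,M)$, where $\theta$ is a strictly positive distribution and $M\in\mathcal M$.

Let $\pi$ be any distribution on $\mathcal X$, and let $\theta$ be the average of $\pi$ and the uniform distribution. Since $\pi\le2\theta$, Lemma 4.4 provides an $M$ with $\sum_x\pi_x\Phi_x(\theta,M)\le8\Gamma_n^2n$. This excludes the second alternative. So there is a pair $(\theta,M)$ with $\Phi_x(\theta,M)<9\Gamma_n^2n$ for all $x$.

Take the split of a linear routing belonging to this $M$, and the pool $\mathcal Q$ that Lemma 4.2 gives for this $\theta$. Then $\operatorname{cost}_{\mathcal Q}(Mx)\le3\Gamma_n\sqrt n$ for every pattern $x$. Now let $(y,f)$ be optimal for an arbitrary $d$. By (4) and Lemma 4.1, the restricted program has value at most

$$
\operatorname{cost}_{\mathcal Q}\big(Mz(y)\big)\le3\Gamma_n\sqrt n\cdot2\operatorname{opt}(d)=276\,H_n\sqrt n\,\operatorname{opt}(d).\qquad\square
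$$

**Remark.** The rules of the classical system split are likened in [4] to Kirchhoff's laws. For sparse networks, actual electrical flows come close to Theorem 4.1 if the conductances are chosen well.

Let the distribution $\theta$ maximize $\sum_e\ln w_e(\theta)$. The optimality condition is $\sum_ex_e^2/w_e\le m$ for all patterns $x$. Route electrically with conductances $w$, let $M_e=|\varphi_u-\varphi_v|$, and put $W=\operatorname{diag}(w)$. Then $W^{-1/2}MW^{1/2}$ is the entrywise absolute value of the transfer impedance matrix. Its spectral norm is $O(\log^2n)$ in every weighted graph [22, Theorem 1.5]. Hence $\Phi_x(\theta,M)=O(m\log^4n)$, and the last paragraph of the proof gives a loss of $O(\sqrt m\log^2n)$.

### 4.5 Tree-Like Networks

In a tree, passenger paths are unique and the split loses nothing. We now bound the loss in terms of $r$ alone. It does not suffice to suppress the nodes of degree two, because trips and lines may end at them.

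**Theorem 4.2.** *For symmetric traveling times and cyclomatic number $r\ge1$, there is a split whose loss in (LP), with all lines available, is $O(\sqrt r\log(r+1))$.*

*Proof.* *A game.* By LP duality, $\operatorname{cost}_{\mathcal L}(z)=\max_{\mu\in Y}\mu^{\mathrm T}z$ for the polytope

$$
Y=\{\tau+\eta:\ \eta\in\mathbb R_+^E,\ \kappa_\ell\,\eta(\ell)\le\gamma_\ell\text{ for all }\ell\}.
$$

Each coordinate is positive somewhere on $Y$. Hence the set $B$ of path flows $y\ge0$ with $\operatorname{cost}_{\mathcal L}(z(y))\le1$ is also a polytope.

Let $z^\sigma(y)$ be the load that results when the demand carried by $y$ is routed by $\sigma$. Consider the game in which a planner chooses $\sigma$, an opponent chooses vertices $y$ of $B$ and $\mu$ of $Y$, and the planner pays $\mu^{\mathrm T}z^\sigma(y)$. The payment is linear in each of the three arguments. By (1), a split that never pays more than $R$ has loss at most $2R$.

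By the minimax theorem, it suffices to find, for each distribution of $(y,\mu)$, a split with expected payment $O(\sqrt r\log(r+1))$. By continuity, we may assume that the distribution has full support. For $F\subseteq E$, put $\nu(F)=\|\mu(F)\|$. This set function is monotone, subadditive, and positive on nonempty sets.

*Chains and sections.* Deleting nodes of degree one repeatedly leaves the *core* of $G$. For each OD-pair, either the path is unique, or all paths consist of the same parts outside the core and a path between the same two core nodes. So we only need to choose routes between core nodes.

Call the core nodes of core degree at least three *junctions*. If there are none, declare one core node a junction. The junctions cut the core into paths and cycles, which we call *chains*. The core degrees satisfy $\sum_v(\deg v-2)=2r-2$, so there are at most $2r$ junctions and at most $3r$ chains.

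To *halve* an edge sequence $F=(e_1,\dots,e_j)$, take the largest $i\le j$ with $\nu(\{e_1,\dots,e_{i-1}\})\le\nu(\{e_i,\dots,e_j\})$. This divides $F$ into the middle edge $e_i$ and at most two nonempty *outer parts*. By the choice of $i$, each outer part $F'$ satisfies

$$
\nu(F')\le\nu(F\setminus F'). \tag{6}
$$

Halve every chain, and call the middle edges and outer parts *sections*. There are at most $9r$ sections, and each is a path. Then halve every section once more. An interior node $v$ of a section $S$ lies on exactly one outer part of $S$. Its *anchor* $v^*$ is the end of $S$ on that part. The ends of sections are their own anchors.

*The split.* The sections are the edges of a connected multigraph with at most $9r$ nodes. Apply Lemma 4.3 to it with the lengths $\nu(S)$, view the resulting flows $\varphi_v$ as flows in $G$, and let $\Gamma=\Gamma_{9r}$.

If core nodes $s$ and $t$ are interior to the same section, route them inside that section. Otherwise, go from $s$ along its section to $s^*$, follow $\varphi_{s^*}-\varphi_{t^*}$, and go from $t^*$ along the section of $t$ to $t$.

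For a section $S$ with ends $u,v$, put $b_S=\chi^S+|\varphi_u-\varphi_v|$. Lemma 4.3 and the triangle inequality give

$$
\|\mu^{\mathrm T}b_S\|\le(1+2\Gamma)\,\nu(S). \tag{7}
$$

*Charging.* The *witnesses* of a section $S$ are the following edge sets:

- $S$ itself;
- $S\setminus S'$, for each outer part $S'$ of $S$;
- $C\setminus S$, if $S$ is an outer part of its chain $C$.

By (6) and subadditivity, every witness $F$ of $S$ satisfies $\nu(S)\le2\nu(F)$. There are at most $36r$ such pairs $(S,F)$, and each edge belongs to $F$ for at most five of them. We claim that, for every $(s,t)$-path $p$,

$$
\text{load of }\sigma_{st}\ \le\ \chi^p+\sum_{(S,F):\,F\subseteq p}b_S . \tag{8}
$$

It is enough to check this for core nodes $s,t$. First suppose that both are interior to a section $S$ of a chain $C$. Then $S$ is an outer part of $C$. If $p$ stays in $S$, it is the chosen route. Otherwise, $p$ contains $C\setminus S$, and the route has load at most $\chi^S\le b_S$.

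In the remaining case, $p$ runs from $s$ to a section end $u$, then through whole sections to a section end $u'$, and then to $t$. Here $u=s$ if $s$ is a section end, and likewise for $t$. The flow $\varphi_{s^*}-\varphi_{t^*}$ is the sum of $\varphi_{s^*}-\varphi_u$, one difference for each whole section, and $\varphi_{u'}-\varphi_{t^*}$. Each whole section is its own witness, so its difference is covered by the sum in (8).

If $u=s^*$, the route from $s$ to $s^*$ is the initial part of $p$, and $\varphi_{s^*}-\varphi_u=0$. If $u\ne s^*$, let $S$ be the section and $S'$ its outer part containing $s$. Then $p$ contains the witness $S\setminus S'$, and $b_S$ covers both the route from $s$ to $s^*$ and $|\varphi_{s^*}-\varphi_u|$. The same argument applies at $t$. No section is charged twice, which proves (8).

*The payment.* Let $x_F$ be the amount of the flow $y$ on paths that contain $F$. Let $\mu'$ be a copy of $\mu$ that is independent of $y$. Then

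$$
\sum_{(S,F)}x_F\,\mu'(F)\le5\,\mu'^{\mathrm T}z(y)\le5 .
$$

Square this inequality, drop the mixed terms, and take expectations. By independence, $\sum_{(S,F)}\|x_F\|^2\nu(F)^2\le25$, and hence $\sum_{(S,F)}\|x_F\|\,\nu(F)\le30\sqrt r$. By (7) and (8), the expected payment is at most

$$
\mathbb E\big[\mu^{\mathrm T}z(y)\big]+\sum_{(S,F)}\|x_F\|\,\|\mu^{\mathrm T}b_S\|\ \le\ 1+60\,(1+2\Gamma)\sqrt r .\qquad\square
$$

## 5 Lower Bounds

In all examples, vehicle capacities are $1$, fixed costs are $0$, and every line costs $1$. Unless we say otherwise, all lines have equally many edges and the cost is spread evenly over them. Each test demand can be served with zero traveling time by one line of frequency $1$. Thus $\operatorname{opt}(d)\le1$, and it suffices to bound the restricted value from below.

### 5.1 System Splits

The first example has the shape that [4] suggests for a city: it is planar, and its lines have $O(\sqrt n)$ edges.

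**Proposition 5.1.** *For every $K\ge2$, there is a planar network with two modes, maximum degree four, zero traveling times, and $n=2K^2$ nodes in which every split has loss at least $K/4=\sqrt{n/32}$.*

*Proof.* Take nodes $s_{ij},t_{ij}$ for $1\le i,j\le K$. The first mode consists of the rows $(s_{i1},t_{i1},\dots,s_{iK},t_{iK})$. The second consists of the columns $(s_{1j},t_{1j},\dots,s_{Kj},t_{Kj})$. The terminals of a mode are the ends of its paths, so these $2K$ paths are the lines. For a planar drawing, place $s_{ij}$ just northwest and $t_{ij}$ just southeast of the grid point in row $i$ and column $j$.

Given a split, let $\alpha_{ij}$ be the probability that the path from $s_{ij}$ to $t_{ij}$ starts with a column edge. Test row $i$ with one passenger from $s_{ij}$ to $t_{ij}$ for every $j$. Column $j$ has at most two arcs leaving $s_{ij}$, so it needs frequency at least $\alpha_{ij}/2$. The test costs at least $\sum_j\alpha_{ij}/2$.

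Likewise, the test for column $j$ costs at least $\sum_i(1-\alpha_{ij})/2$. The $2K$ tests together cost at least $K^2/2$, so one of them costs at least $K/4$. □

Here $r=2K^2-2K+1$, and the lines have $2K-1$ edges. So Theorems 4.1 and 4.2 are tight up to their logarithms, and Proposition 4.1 is tight up to a constant factor.

The effect does not require several modes. The next example builds the graph of [2] into a single mode.

**Proposition 5.2.** *For every $K\ge2$, there is a network with one mode, symmetric times, and $n=K^2+2$ nodes in which every split has loss at least $(K-1)/4$.*

*Proof.* Take hubs $h_1,\dots,h_K$, two terminals $a,b$, and nodes $s_J,t_J$ for each two-element set $J\subseteq\{1,\dots,K\}$. For $i\in J$, join $h_i$ to $s_J$ and $t_J$ by edges of time $0$. Join any two nodes that are not hubs by an edge of time $1$. Edges at $a$ have operating cost $1$, and all others have cost $0$.

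Test $i$ has one passenger from $s_J$ to $t_J$ for each $J\ni i$. It is served by a line that runs through $s_{\{i,j\}},h_j,t_{\{i,j\}}$ for all $j\ne i$ in turn.

Given a split, let $\alpha_{J,i}$ be the probability that the path from $s_J$ to $t_J$ first goes to $h_i$. Let $\varepsilon_J$ be the probability that its first edge has time $1$. A line provides capacity on at most two arcs entering $h_i$. Hence test $i$ costs at least $\sum_{J\ni i}(\alpha_{J,i}/2+\varepsilon_J)$. The $K$ tests together cost at least $\frac12\binom K2$. □

### 5.2 Line Pools

We now allow free routing and restrict only the lines.

**Proposition 5.3.** *For all integers $q\ge2$ and $b\ge1$, there is a series-parallel network with one mode, zero traveling times, and $n=bq^2+bq+1$ nodes in which every pool of at most $2^b$ lines has loss at least $q/6\ge\sqrt{n/(72b)}$.*

*Proof.* Let $K=bq$. Take nodes $u_0,\dots,u_K$, and join $u_{i-1}$ to $u_i$ by $q$ paths of two edges with middle nodes $v_{i1},\dots,v_{iq}$. The terminals are $u_0$ and $u_K$. A line chooses one middle node for every $i$.

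Let $X$ be the number of middle nodes that a fixed line shares with a uniformly random line. Then $\mathbb E\,2^X=(1+1/q)^K\le e^b$, and so

$$
\Pr[X\ge3b]\le(e/8)^b<2^{-b}.
$$

Hence some line $\ell^*$ shares fewer than $3b$ middle nodes with each line of the pool.

Send one passenger from each middle node of $\ell^*$ to the next node on $\ell^*$. Two arcs leave a middle node, so the pool lines through it need total frequency at least $1/2$. Summing over the $K$ middle nodes gives $3b\sum_\ell f_\ell\ge K/2$, that is, $\sum_\ell f_\ell\ge q/6$. Finally, $n\le2bq^2$. □

For fixed $c>0$, choose $b=\lceil3c\log_2q\rceil$. For large $q$ we have $n\le q^3$ and thus $n^c\le2^b$. This gives the following.

**Corollary 5.1.** *For every fixed $c>0$, there are arbitrarily large series-parallel networks in which every pool of at most $n^c$ lines has loss $\Omega(\sqrt{n/\log n})$.*

### 5.3 Asymmetric Traveling Times

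The model of [4] permits different times in the two directions of an edge. In that generality, Proposition 4.1 already has the right order.

**Proposition 5.4.** *For every odd $K\ge3$, there is a network with $n=2K$ nodes, $n$ modes, and asymmetric times in $\{0,1\}$ in which every split has loss at least $n/4$.*

*Proof.* Take nodes $s_i,t_i$ for $i\in\mathbb Z_K$. For each $a\in\mathbb Z_K$ and each sign, create a mode whose only line is

$$
\ell_a^\pm=(s_0,t_a,\ s_1,t_{a\pm1},\ \dots,\ s_{K-1},t_{a\pm(K-1)}).
$$

Its arcs from $s_i$ to $t_{a\pm i}$ have time $0$, and all its other arcs have time $1$. No arc of time $0$ leaves a node $t_j$. Hence each pair $(s_i,t_j)$ has exactly two paths of time $0$: one arc of a plus line and one arc of a minus line. Suppose that a split uses them with probabilities $\beta_{ij}^+$ and $\beta_{ij}^-$. All other paths take time at least $1$.

Test $\ell_a^+$ with one passenger for each pair $(s_i,t_{a+i})$. The minus lines of these pairs are the lines $\ell^-_{a+2i}$, which are distinct because $K$ is odd. Adding their frequencies to the traveling time shows that the test costs at least $\sum_i(1-\beta^+_{i,a+i})$. The analogous bound holds for $\ell_a^-$. The $2K$ tests together cost at least

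$$
\sum_{i,j}\big(2-\beta_{ij}^+-\beta_{ij}^-\big)\ge K^2,
$$

so one of them costs at least $K/2=n/4$. □

## 6 Conclusions

For (LP) with symmetric traveling times, the best system split, the best pool of polynomial size, and the best combination of the two all have worst-case loss $\sqrt n$, up to logarithmic factors. To get substantially below this order in all networks, one has to give up both restrictions, as the model of [4] does. For the split alone, the loss is also controlled by the number of independent cycles.

Two questions remain. First, our bounds for splits differ by a factor of $O(\log n)$, and those for polynomial pools by $O(\log^{3/2}n)$. We do not know whether a loss of $O(\sqrt n)$ is always attainable under symmetric times. Second, our proofs do not show how to find a good split and pool efficiently. An algorithm would also make it possible to measure how far real networks are from the worst case.
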